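# Sharp convergence results for Asynchronous Markov Chain Monte Carlo with unbounded and value-dependent delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov Chain Monte Carlo (MCMC) is expensive, and one simple way to parallelize it is to let several threads read, update and overwrite a shared state without waiting for each other. Terenin and Xing proved that this converges when delays are bounded, timing does not depend on the sampled values, and memory access is atomic. We remove the delay bound and find the exact worst case. If the sequential sampler produces $T$ inaccurate draws, then $m$ threads produce at most $\binom{T+m}{m}-1$, and this is attained for every sampler. We also prove a strong law, a central limit theorem and nearly matching variance bounds. We then let an adversary who sees every sampled value control the timing. Averages over $n$ steps still converge if the number of reads that collide is $O(1)$ for general samplers, $o(\sqrt n)$ for geometrically ergodic samplers, or $o(n)$ for uniformly ergodic samplers. All three thresholds are sharp, and the first and last allow partial reads and writes.

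## 1 Introduction

Bayesian computation relies heavily on MCMC, whose steps are sequential. *Asynchronous* implementations use parallel hardware by letting each thread work from whatever state it last saw. Their output is not a Markov chain, so its validity needs a separate argument.

Most existing theory concerns Gibbs sampling. Johnson et al. [13] studied Gaussian targets, Terenin et al. [17] proposed a correction step, and De Sa et al. [7] and Daskalakis et al. [6] bounded the bias under Dobrushin's condition. For an arbitrary sampler in shared memory, Terenin and Xing [18, Theorem 4] proved that the distribution of the $k$th write converges to the target. They assume bounded delays, atomic reads and writes, and that asynchronous execution leaves the transition operator unchanged. Their theorem states no rate and does not cover Monte Carlo averages.

These assumptions are restrictive. Threads stall, and the cost of an MCMC step often depends on the state, which Murray et al. [16] showed to be a source of bias even for one chain.

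Two other lines of work are close to ours. When timing is independent of the values, the writes form a tree-indexed Markov chain. For such chains, Weibel [19] proved a weak law of large numbers and showed that, for reversible compact kernels, a path gives the least variance. When timing depends on the values, the process is a *Markov chain with rewinding* in the sense of Azarmehr et al. [1, 2], who use rewinding to identify or reach a state. Craiu et al. [5] studied a different adversary, who alters the transitions on a bounded set.

In this article, we analyze the algorithm of [18] without modifying it. Theorem 4 removes the delay bound and gives the exact worst-case number of inaccurate writes. Theorem 5 gives limit theorems and the worst-case variance of averages. Theorems 7 and 8 drop the independence of timing and determine how much interference between threads a sampler tolerates. The positive results extend to states held in many locations. We report no experiments.

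## 2 Asynchronous Markov Chain Monte Carlo

We first fix the sequential sampler.

**Definition 1.** Let $\Omega$ be a Polish space, $\pi$ a probability measure on it, and $P$ a Markov kernel such that $\|P^r(\mu)-\pi\|\to0$ for every probability measure $\mu$. Here $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. Put $\delta_r(x)=\|P^r(x,\cdot)-\pi\|$. Call $P$ *geometrically ergodic* if there are a measurable $V:\Omega\to[1,\infty)$, constants $\eta,\rho\in(0,1)$ and constants $A,K\in(0,\infty)$ with
$$PV\le\eta V+K,\qquad \delta_r\le AV\rho^r .$$
Call $P$ *uniformly ergodic* if this holds with $V=1$.

The measure $\pi$ is invariant, and $\|P^r(\mu)-\pi\|$ is nonincreasing in $r$ [14, Proposition 13.3.2]. The algorithm of [18] is as follows.

**Algorithm 2.** Shared memory initially holds $x_0\sim\mu_0$. Each of $m$ threads repeats these operations at its own pace.

1. Read the value $x$ in memory.
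2. Draw $x^*\sim P(x,\cdot)$ using fresh randomness.
3. Overwrite the memory with $x^*$.

Threads may pause at any point or stop forever, provided the total number of writes is infinite. Let $x_k$ be the $k$th value written and $\mu_k$ its distribution. For a measurable function $f$, put
$$S_n=\sum_{k=1}^n\big(f(x_k)-\pi(f)\big).$$

### 2.1 Asynchronous MCMC with unbounded delays

**Definition 3.** Suppose reads and writes are atomic, and let $a(k)<k$ be the index of the value from which $x_k$ was computed. Call $a$ the *schedule*. Timing is *oblivious* if, conditionally on $a$, we have $x_0\sim\mu_0$ and each $x_k$ has distribution $P(x_{a(k)},\cdot)$ given $x_0,\dots,x_{k-1}$. A *delay bound* is any $b\in\{1,2,\dots,\infty\}$ with $k-a(k)\le b$ for all $k$.

Obliviousness makes precise the time-homogeneity assumption of [18], which enters their proof as $\mu_k=P(\mu_{a(k)})$. Their theorem is the statement $\mu_k\to\pi$ for $b<\infty$.

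**Theorem 4.** *Let timing be oblivious with delay bound $b\le\infty$, and put*
$$d_r=\|P^r(\mu_0)-\pi\|,\qquad w_r=\min\left\{b,\binom{r+m-1}{m-1}\right\}.$$
*Then $\|\mu_k-\pi\|\to0$, and*
$$\sum_{k\ge1}\|\mu_k-\pi\|\le\sum_{r\ge1}w_rd_r. \tag{1}$$
*If the schedule is deterministic, $\varepsilon>0$ and $T=\#\{r\ge1:d_r>\varepsilon\}$, then*
$$\#\{k\ge1:\|\mu_k-\pi\|>\varepsilon\}\le\sum_{r=1}^Tw_r. \tag{2}$$
*For each $m$ and each finite $b$, a single periodic schedule gives equality in (1) and (2) for all $P$, $\mu_0$ and $\varepsilon$. Hence both bounds are also optimal for $b=\infty$.*

*Proof.* Appendix A. Keeping an old value available occupies one thread, which leaves only $m-1$ threads to write in the meantime. ∎

For $b=\infty$, the right side of (2) is $\binom{T+m}{m}-1$. Counting inaccurate writes is the appropriate form of a rate here, because a stalled thread can deliver one arbitrarily late.

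The qualitative statement is in the spirit of totally asynchronous iteration [4], and bounds in terms of the number of workers are known for gradient descent [15]. Our counting recursion is related to those for Strahler numbers [8] and binomial checkpointing [11].

We turn to averages. For bounded $f$, convergence of $S_n/n$ in $L^2$ follows from [19, Theorem 2.2 and Lemma 3.1]. The next result treats almost sure convergence and fluctuations.

**Theorem 5.** *Let timing be oblivious, with a deterministic schedule and no bound on delays.*

*(a) Let $\beta_r=\pi(\delta_r)$. If $\sum_{r\ge1}\beta_r/r<\infty$, then $S_n/n\to0$ almost surely for every $\mu_0$ and every bounded $f$. Under Definition 1 alone this can fail, even for $m=2$.*

*(b) Let $\mu_0=\pi$, let $P$ have norm at most $\lambda<1$ on the mean-zero subspace of $L^2(\pi)$, and let $\pi(f)=0$ and $\pi(f^2)=1$. Then*
$$\sigma_n^2:=\frac{\operatorname{Var}S_n}{n}\le\frac{e(m+1)}{(1-\lambda^2)^m},$$
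*and $S_n/\sqrt n\Rightarrow N(0,\sigma^2)$ along every subsequence on which $\sigma_n\to\sigma$.*

*(c) If in (b) also $Pf=\lambda f$, then some periodic schedule has*
$$\liminf_n\sigma_n^2\ge\frac{1}{14\sqrt{m+1}\,(1-\lambda^2)^m}.$$

*Proof.* Appendix B. The dependence tree has polynomial growth of degree at most $m$, which limits the number of strongly correlated writes. ∎

Thus the worst-case variance grows exponentially in the number of threads, with base exactly $(1-\lambda^2)^{-1}$. The condition in (a) is the one Berbee [3] used for mixing sequences.

### 2.2 Asynchronous MCMC with value-dependent timing

We now allow the order of events to depend on all sampled values, including those not yet written. We also allow partial reads and writes, so that a read may return an arbitrary point of $\Omega$. In that case $x_k$ denotes the $k$th output whose write is completed.

**Definition 6.** Number the steps $t=1,2,\dots$ in the order of their reads. Step $t$ has input $u_t$ and output $y_t$, and $y_0=x_0$. A step is *clean* if it reads intact some $y_s$ that no earlier step has read intact, with outputs distinguished by index. Otherwise it is a *collision*. Let $C_n$ be the number of collisions among the first $n$ steps.

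Timing is *arbitrary* if there is a filtration $(\mathcal F_t)$, to which $(y_t)$ is adapted, such that:

- $\mathcal F_{t-1}$ determines $u_t$ and which output, if any, step $t$ reads intact;
- $y_t\sim P(u_t,\cdot)$ given $\mathcal F_{t-1}$.

With atomic access, $C_n$ can be measured during a run by tagging the outputs. It differs by at most $m$ from the number of values overwritten before being read.

The conclusion $\mu_k\to\pi$ is false in this model. Let $P$ draw an independent fair bit and let $m=2$. Whenever both threads hold an output, let the one with the smaller output write and read again, and then let the other do so. Delays are at most $3$ and $C_n\le1$, yet every even-numbered write equals $1$ with probability $3/4$. We therefore study averages. Write $\operatorname{osc}h=\sup h-\inf h$.

**Theorem 7.** *Let timing be arbitrary and let $f$ be bounded.*

*(a) Almost surely on the event $\{\sup_nC_n<\infty\}$, we have $S_n/n\to0$.*

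*(b) If $P$ is geometrically ergodic and memory access is atomic, the same holds on the event $\{C_n=o(\sqrt n)\}$.*

*(c) If $P$ is uniformly ergodic, the same holds on the event $\{C_n=o(n)\}$. More precisely, with $h=\sum_{r\ge1}(P^rf-\pi(f))$,*
$$\limsup_n\frac{|S_n|}{n}\le\operatorname{osc}(h)\,\limsup_n\frac{C_n}{n}\quad\text{almost surely}. \tag{3}$$
*Moreover, with $\tau=\sum_{r\ge1}\sup_{x,x'}\|P^r(x,\cdot)-P^r(x',\cdot)\|$,*
$$\Big\|\frac1n\sum_{k=1}^n\mu_k-\pi\Big\|\le\frac{\tau(\mathbb EC_n+1)+m-1}{n}. \tag{4}$$

*Proof.* Appendix C. Parts (a) and (c) use classical tools, including the martingale decomposition of [10]. For (b), we show that the adversary can push $\log V$ no higher than $O(C_n+\log n)$. Each collision then costs at most this many steps of recovery, which leads to the condition $C_n^2=o(n)$. ∎

Parts (a) and (c) use none of the three execution assumptions of [18]. None of the thresholds can be improved.

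**Theorem 8.** *Each of the following holds with two threads and atomic memory access.*

*(a) For every nonnegative sequence $\ell_n\to\infty$, there are a kernel as in Definition 1, an indicator $f$ and a timing such that $C_n\le\ell_n$ for all $n$ and $S_n/n\not\to0$ almost surely.*

*(b) There are a reversible geometrically ergodic kernel and an indicator $f$ such that, for every $\varepsilon>0$, some timing has $C_n\le1+\varepsilon\sqrt n$ for all $n$ and $S_n/n\not\to0$ almost surely.*

*(c) For every irreducible aperiodic $P$ on a finite space, every $f$ and every sufficiently small $\kappa>0$, some timing has $C_n/n\to\kappa$ and $S_n/n\to\kappa\operatorname{osc}(h)$ almost surely.*

*Proof.* Appendix D. In each case, one thread holds an atypical output while the other keeps running. ∎

### 2.3 Asynchronous MCMC on a compute cluster

Terenin and Xing note that their shared-memory theorem confines the state to one location. Our arguments do not need this restriction.

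**Algorithm 9.** Each of finitely many workers starts with a local copy of $x_0$ and repeats these operations.

1. Optionally replace the local state by a received message, which is thereby consumed.
2. Apply one step of $P$ to the local state.
3. Store the output, and at the same moment send copies to any set of workers.

Messages may be delayed, reordered or lost, but not duplicated. Number the outputs $x_1,x_2,\dots$ in order of completion.

**Result 10.** *Theorem 7 holds for Algorithm 9, with $m$ the number of workers. If at most $M$ copies of states ever exist at once, counting local states and unconsumed messages, then the convergence statements and upper bounds of Theorems 4 and 5 hold with $m=M$.*

*Proof.* Appendix C uses only Definition 6 and the fact that each worker has at most one unfinished step. The upper bounds in Appendices A and B use only that, for each $k$, at most $m$ indices $j$ satisfy $a(j)<k\le j$. Each such $j$ takes as input its own copy of a state, and that copy exists just before output $k$ is completed. So there are at most $M$ such indices. ∎

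We have not determined the collision thresholds for subgeometric rates of ergodicity, and we do not treat the Metropolis-corrected parameter server of [18].

## Appendix A: proof of Theorem 4

A *tree* is a set of nonnegative integers in which every element $k$ except the least, the root, has a parent $a(k)<k$ in the set. The *edge* of $k$ is the integer interval $(a(k),k]$. The *width* is the largest number of edges that contain a common integer. Write $D_k$ for the depth of $k$.

Schedules of $m$ threads are exactly the trees on $\{0,1,\dots\}$ of width at most $m$. Indeed, a thread reads only after its previous write, so its edges are disjoint. Conversely, assigning edges greedily in order of left endpoint splits a tree of width at most $m$ into $m$ families of disjoint edges. The thread given $(a(k),k]$ reads just after write $a(k)$ and performs write $k$.

**Lemma 11.** *In a tree of width at most $m\ge1$, a vertex has at most $\binom{r+m-1}{m-1}$ descendants at distance $r$. Including itself, it has at most $\binom{r+m}{m}$ within distance $r$, and this also holds for $m=0$.*

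*Proof.* It suffices to treat the root of a finite tree. We induct on $r$, the case $r=0$ being trivial. List the subtrees $B_1,\dots,B_c$ of the root's children in decreasing order of their largest elements.

The edges on the path from the root to $\max B_l$ cover every integer above the root and up to $\max B_l$. These $c$ paths share no edge. Hence $c\le m$, and $B_i$ has width at most $m-i+1$, since its whole range is covered by each of the first $i-1$ paths. The number of vertices at depth $r$ is therefore at most
$$\sum_{i=1}^m\binom{r-1+m-i}{m-i}=\binom{r+m-1}{m-1}.$$
Summing over depths gives the second bound. A tree of width $0$ is a single vertex. ∎

**Convergence.** Given the schedule, $x_k$ has distribution $P^{D_k}(\mu_0)$. Thus $\|\mu_k-\pi\|\le\mathbb E\,d_{D_k}$, with equality for a deterministic schedule. By Lemma 11 each depth occurs finitely often, so $D_k\to\infty$. Dominated convergence gives $\|\mu_k-\pi\|\to0$.

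**Upper bounds.** We claim that every schedule satisfies, for every $T$,
$$\#\{k\ge1:D_k\le T\}\le\sum_{r=1}^Tw_r. \tag{5}$$
Let $k_j$ be the last index of depth at most $j$, so $0=k_0\le k_1\le\cdots$. Every index counted in (5) lies in an interval $(k_{j-1},k_j]$ with $1\le j\le T$. Fix a nonempty such interval.

All its elements have depth at least $j$. So $k_j$ has depth exactly $j$, and $a(k_j)\le k_{j-1}$. The edge of $k_j$ therefore covers the interval, which consequently has at most $b$ elements.

Make $\{k_{j-1},\dots,k_j-1\}$ a tree using the parent map $k\mapsto\max\{a(k),k_{j-1}\}$. Its edges are contained in the corresponding original edges, and all lie inside the edge of $k_j$. Its width is thus at most $m-1$. A nonroot vertex $k$ has depth at most $D_k-j+1$ in this tree. By Lemma 11, at most $\binom{T-j+m}{m-1}-1$ nonroot vertices have $D_k\le T$.

Including $k_j$, the interval contributes at most $w_{T-j+1}$ to (5). Summing over $j$ proves the claim.

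Since $d_r$ is nonincreasing, $d_{D_k}>\varepsilon$ exactly when $D_k\le T$, so (5) gives (2). Integrating over $\varepsilon>0$ gives $\sum_{k\ge1}d_{D_k}\le\sum_{r\ge1}w_rd_r$, and taking expectations gives (1).

**Equality.** Define finite trees $F(m,R)$ recursively. If $m=0$ or $R=0$, take a single vertex. Otherwise take $F(m-1,R)$, append a new child of the root as the largest element, and then append a copy of $F(m,R-1)$ rooted at that child. By induction and Pascal's rule, $F(m,R)$ has width at most $m$, height at most $R$, and exactly $\binom{r+m}{m}$ vertices of depth at most $r$ for each $r\le R$.

Let $b<\infty$. If $m\ge2$, let $B$ consist of $b$ vertices of least depth in $F(m-1,b)$, renumbered consecutively. If $m=1$, let $B$ be a single vertex. In both cases $B$ has width at most $m-1$ and exactly $w_r$ vertices of depth at most $r$, for every $r\ge1$.

One period of the schedule is a copy of $B$ followed by a new child of its root. That child is the root of the next period. The width is at most $m$ and delays are at most $b$. Period $j$ has its root at depth $j-1$. It contributes exactly $w_{T-j+1}$ writes of depth at most $T$ if $j\le T$, and none otherwise. So (5) is an equality for every $T$, and hence so are (1) and (2). Letting $b\to\infty$ proves the last assertion. ∎

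## Appendix B: proof of Theorem 5

Suppose first that $\mu_0=\pi$. If $j$ and $k$ lie at distances $i$ and $i'$ from their last common ancestor, conditioning on that ancestor gives
$$\mathbb E[v(x_j)v'(x_k)]=\pi(P^iv\cdot P^{i'}v'). \tag{6}$$
For $[0,1]$-valued functions, the covariance is therefore at most $\beta_{\max(i,i')}$ in absolute value. By Lemma 11, each $j$ has at most $(r+1)\binom{r+m}{m}\le(r+1)^{m+1}$ partners $k$ with $\max(i,i')\le r$. For any $n$ distinct indices and any functions $v_k:\Omega\to[0,1]$, it follows that
$$\operatorname{Var}\Big(\frac1n\sum_kv_k(x_k)\Big)\le\beta_r+\frac{(r+1)^{m+1}}{n}. \tag{7}$$
Note that $\beta_r\downarrow0$ by dominated convergence.

**Strong law.** Assume $0\le f\le1$ and take $r=\lfloor n^{1/(2m+2)}\rfloor$. For each $q>1$, Cauchy condensation shows that the right side of (7) is summable along $n=\lceil q^l\rceil$. So $S_n/n\to0$ almost surely along that sequence. Since $f$ is bounded, $\limsup|S_n|/n\le q-1$. Letting $q\downarrow1$ settles the case $\mu_0=\pi$.

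For general $\mu_0$, fix $r$. An infinite subtree has edges covering all large integers, so at most $m$ vertices of depth $r$ have infinitely many descendants. By Lemma 11, their subtrees contain all but finitely many writes. After renumbering, each is a schedule of width at most $m$ with initial distribution $P^r(\mu_0)$, so the strong law fails on it with probability at most $d_r$. If it holds on all of them, then $S_n=o(n)$. The failure probability is thus at most $md_r$, which tends to $0$.

**Failure of the strong law.** Given integers $2\le H_1<H_2<\cdots$, define the *countdown chain* on $\{0,1,\dots\}$ by
$$P(x,x-1)=1\ \ (x\ge1),\qquad P(0,H_j)=p_j:=\frac{2^{-j}}{H_j},\qquad P(0,0)=1-\sum_{j\ge1}p_j. \tag{8}$$
It is irreducible and aperiodic, and its mean return time to $0$ is $1+\sum_jp_jH_j=2$. So it satisfies Definition 1, with $\pi(\{0\})=1/2$. Take $x_0=0$ and $f=1_{\{0\}}$.

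In an *$s$-round*, both threads read, thread 2 performs $s$ consecutive steps, and then thread 1 writes. The outputs of thread 1 form an ordinary $P$-chain, indexed by rounds.

Stage $j$ of the schedule has $4^j$ blocks, and block $i$ consists of $L_j$ rounds with $s=(j+1)^i$. Choose $L_j$ inductively to exceed $L_{j-1}$ (with $L_0=0$), $(j+1)^{4^j}$, and the number of writes before stage $j$. Set $H_j=4L_j$. Block $i$ of stage $j$ has at least $L_j(j+1)^i$ writes. The number of writes before it is at most $2L_j\sum_{l=0}^{i-1}(j+1)^l\le2L_j(j+1)^i/j$.

Let $\zeta_j$ be the first round in which thread 1 jumps from $0$ to $H_j$. Then $\mathbb P(\zeta_j\le L_j)\le L_jp_j\le2^{-j}$. Wald's identity gives $\mathbb E\zeta_j\le2/p_j=2^{j+3}L_j$. By Markov's inequality and Borel–Cantelli, almost surely
$$L_j<\zeta_j\le(4^j-1)L_j\quad\text{for all large }j.$$
Stage $j$ begins after fewer than $L_j$ rounds. So one of its blocks starts at least $0$ and fewer than $L_j$ rounds after round $\zeta_j$ ends, from a value above $3L_j$. Every write in that block is within $2L_j$ generations of its start, and is therefore nonzero. At the end of the block, the average of $f$ is at most $2/j$. Hence $\liminf S_n/n=-1/2$ almost surely.

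**Variance bound.** Write $j\succeq k$ if $1\le j\le n$ and $j$ is $k$ or a descendant of $k$. Put $\gamma_k=\sum_{j\succeq k}\lambda^{D_j-D_k}$, and put $c_0=1$ and $c_k=1-\lambda^2$ for $k\ge1$. By (6),
$$\operatorname{Var}S_n\le\sum_{j,j'=1}^n\lambda^{\operatorname{dist}(j,j')}=\sum_{k=0}^nc_k\gamma_k^2.$$
To verify the equality, take a pair whose last common ancestor has depth $D$. Its contribution to the right side is $\lambda^{\operatorname{dist}(j,j')}$ times $\lambda^{2D}+(1-\lambda^2)\sum_{i<D}\lambda^{2i}=1$.

Let $\theta=1-(1-\lambda^2)/(m+1)$. Cauchy–Schwarz, Lemma 11 and the identity $\sum_r\binom{r+m-1}{m-1}z^r=(1-z)^{-m}$ give
$$\gamma_k^2\le(1-\lambda^2/\theta)^{-m}\sum_{j\succeq k}\theta^{D_j-D_k}.$$
In $\sum_kc_k\sum_{j\succeq k}\theta^{D_j-D_k}$, each $j$ contributes $\theta^{D_j}+(m+1)(1-\theta^{D_j})\le m+1$. Also
$$1-\lambda^2/\theta\ge\theta-\lambda^2=(1-\lambda^2)\frac m{m+1}.$$
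The bound follows from $(1+1/m)^m\le e$.

**Central limit theorem.** Put $g_{n,k}=\sum_{j\succeq k}P^{D_j-D_k}f$. By Lemma 11,
$$|g_{n,k}|\le G:=\sum_{r\ge0}\binom{r+m-1}{m-1}|P^rf|\in L^2(\pi).$$
Since $g_{n,k}=f\,1_{k\ge1}+\sum_{j\le n:\,a(j)=k}Pg_{n,j}$, we have
$$S_n=g_{n,0}(x_0)+\sum_{k=1}^n\big(g_{n,k}(x_k)-Pg_{n,k}(x_{a(k)})\big).$$
The first term is bounded in $L^2$. The others are martingale differences dominated by $G(x_k)+PG(x_{a(k)})$, whose distribution is square integrable and independent of $k$. This gives the Lindeberg condition after division by $\sqrt n$.

Grouped by parent, the conditional variances sum to $\sum_{j<n}v_{n,j}(x_j)$, for deterministic functions $0\le v_{n,j}\le mP(G^2)\in L^1(\pi)$. Truncate these at a level $M$, apply (7), and let $n$, then $r$, then $M$ tend to infinity. This shows that $n^{-1}\sum_{j<n}v_{n,j}(x_j)$ differs from its mean $\sigma_n^2+o(1)$ by a term tending to $0$ in $L^1$.

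A martingale array satisfying the Lindeberg condition, whose conditional variance tends in probability to a constant $\sigma^2$, is asymptotically $N(0,\sigma^2)$ [12, Corollary 3.1]. This proves (b).

**Variance lower bound.** If $Pf=\lambda f$, then (6) gives covariances exactly $\lambda^{\operatorname{dist}(j,k)}\ge0$. For $R\ge1$, concatenate copies of $F(m,R)$, each rooted at the last element of the previous one. Each copy adds at least $\frac12\binom{R+m}{m}$ writes, at pairwise distances at most $2R$. Hence
$$\liminf_n\sigma_n^2\ge\tfrac12\binom{R+m}{m}\lambda^{2R}.$$
For $R=0$ this holds for every schedule.

The numbers $\binom{R+m}{m}\lambda^{2R}(1-\lambda^2)^{m+1}$, for $R\ge0$, form a negative binomial distribution with standard deviation at most $s=\sqrt{m+1}/(1-\lambda^2)$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $4s+1\le5s$ integers. Some $R$ therefore has mass at least $3/(20s)$. Since $3/40>1/14$, this $R$ proves (c). ∎

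## Appendix C: proof of Theorem 7

Assume $0\le f\le1$. When the $n$th write is completed, at most $n+m-1$ steps have begun. So
$$S_n'=\sum_{t=1}^n\big(f(y_t)-\pi(f)\big)\quad\text{satisfies}\quad|S_n-S_n'|\le m-1,$$
and it suffices to study $S'_n$.

Clean steps read distinct outputs, and at most one of them reads $y_0$. In the sum below, cancellation therefore leaves equally many inputs and outputs, at most $C_n+1$ of each:
$$\Delta_n(v):=\sum_{t=1}^n\big(v(u_t)-v(y_t)\big).$$
Consequently
$$|\Delta_n(v)|\le(C_n+1)\operatorname{osc}v,\qquad\text{and}\qquad\Delta_n(v)\le(C_n+1)\max_{t\le n}v(u_t)\ \text{ if }v\ge0. \tag{9}$$
For bounded $g$,
$$\sum_{t=1}^n(g-Pg)(y_t)=\sum_{t=1}^n\big(g(y_t)-Pg(u_t)\big)+\Delta_n(Pg). \tag{10}$$
The sum on the right is a mean-zero martingale with bounded increments, so it is $o(n)$ almost surely.

**Part (a).** Partition the steps into *strands*. A collision or a clean read of $y_0$ starts a strand, and any other step extends the strand whose output it reads.

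Let $t_1<t_2<\cdots$ be the steps of the $i$th strand, with $t_l=\infty$ if there is no $l$th step. Then $\{t_l=t\}\in\mathcal F_{t-1}$. Put $Y_l=y_{t_l}$ when $t_l<\infty$. Otherwise draw $Y_l$ from $P(Y_{l-1},\cdot)$ using independent auxiliary randomness, with $Y_1$ a fixed point of $\Omega$ if the strand never starts.

On $\{t_{l+1}=t\}$, the values $Y_1,\dots,Y_l$ are determined by $\mathcal F_{t-1}$ and $u_t=Y_l$. Splitting according to $t_{l+1}$, including the value $\infty$, gives
$$\mathbb E[W\,v(Y_{l+1})]=\mathbb E[W\,Pv(Y_l)]$$
for every bounded $v$ and every bounded function $W$ of $Y_1,\dots,Y_l$. Thus $(Y_l)$ is a $P$-chain.

A chain satisfying Definition 1 is positive Harris, so it obeys the strong law from every initial distribution [14, Theorem 17.1.7]. Almost surely this holds for all $i$ at once. If $\sup_nC_n<\infty$, then $S'_n$ is a sum of centered partial sums of finitely many such chains, each of length at most $n$. Hence $S'_n=o(n)$.

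**Part (b).** By atomicity, each $u_t$ is one of $y_0,\dots,y_{t-1}$.

*Step 1: the largest value reached.* Let $U_t$ be a weighted sum of $V(y_0),\dots,V(y_t)$. An output has weight $1-\eta$ if one of the first $t$ steps has read it, and weight $1$ otherwise.

If step $t$ is clean, then $U_t=U_{t-1}-\eta V(u_t)+V(y_t)$, so
$$\mathbb E[U_t\mid\mathcal F_{t-1}]\le U_{t-1}+K.$$
If it is a collision, then $U_t=U_{t-1}+V(y_t)$ and $(1-\eta)V(u_t)\le U_{t-1}$, so
$$\mathbb E[U_t\mid\mathcal F_{t-1}]\le U_{t-1}+\eta V(u_t)+K\le\frac{U_{t-1}}{1-\eta}+K.$$
Since $C_t$ is $\mathcal F_{t-1}$-measurable, induction gives
$$\mathbb E[(1-\eta)^{C_t}U_t\mid\mathcal F_0]\le V(y_0)+Kt.$$
By Markov's inequality and Borel–Cantelli, $(1-\eta)^{C_t}U_t\le t^3$ for all large $t$, almost surely. As $V(y_t)\le U_t$,
$$\max_{t\le n}\log V(y_t)=O(C_n+\log n)\quad\text{almost surely}. \tag{11}$$

*Step 2: the time spent at large values.* Fix an integer $M\ge1$, and put $\varphi=\log(V+M)$ and $\psi=V/(V+M)$. The product
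$$\prod_{t=1}^n\frac{V(y_t)+M}{PV(u_t)+M}$$
is a nonnegative martingale, so it is almost surely bounded. Also
$$\log(PV+M)-\varphi\le\frac{PV-V}{V+M}\le\frac KM-(1-\eta)\psi.$$
Taking the logarithm of the product and rearranging yields
$$(1-\eta)\sum_{t=1}^n\psi(u_t)\le\frac{Kn}{M}+\Delta_n(\varphi)+O(1).$$
By (9) and (11), $\Delta_n(\varphi)\le(C_n+1)\,O(C_n+\log n)$. On the event $\{C_n=o(\sqrt n)\}$ this bound is $o(n)$, and so is $|\Delta_n(\psi)|$. Almost surely on that event, therefore,
$$\limsup_n\frac1n\sum_{t=1}^n\psi(y_t)\le\frac{K}{(1-\eta)M}. \tag{12}$$

*Step 3: identifying the limit.* Apply (9) and (10) with $g=\sum_{i=0}^{r-1}P^if$. On the same event this gives $\sum_{t\le n}(f-P^rf)(y_t)=o(n)$. Considering the cases $V\le M$ and $V>M$ shows that
$$|P^rf-\pi(f)|\le\delta_r\le AM\rho^r+2\psi.$$
By (12),
$$\limsup_n\frac{|S'_n|}{n}\le AM\rho^r+\frac{2K}{(1-\eta)M}.$$
Let $r\to\infty$ and then $M\to\infty$.

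**Part (c).** The function $g=f-\pi(f)+h$ is bounded, with $Pg=h$ and $g-Pg=f-\pi(f)$. So (9) and (10) give (3). Taking expectations instead gives $|\mathbb ES'_n|\le(\mathbb EC_n+1)\operatorname{osc}h$. For indicators $f$ we have $\operatorname{osc}h\le\tau$, which gives (4). ∎

## Appendix D: proof of Theorem 8

A thread *runs alone* if the other is paused and it reads immediately after each of its own writes. Those reads are clean.

**Part (a).** Use the countdown chain (8) with $x_0=0$ and $f=1_{\{0\}}$. Choose the increasing sequence $H_j\ge2\cdot4^j$ so that $\ell_n\ge4^{j+1}$ for all $n\ge H_j$. Stage $j$ starts with an unread $0$ in memory and both threads about to read. It has three phases.

1. One thread runs alone until it has written $H_j$ zeros. It continues until it jumps from $0$ to $H_j$ and writes that value.
2. The following is repeated $4^j$ times. Both threads read the current value $z$. One runs alone and writes $z-1,\dots,0$, pausing before its next read. The other then writes $z-1$.
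3. One thread runs alone until it writes $0$.

Stage $j$ has $4^j$ collisions, all after step $H_j$. The total through stage $j$ is at most $4^{j+1}$, so $C_n\le\ell_n$ for all $n$.

In phase 2 we always have $z>H_j/2$, so the stage has at least $4^jH_j/2$ writes. Its expected number of zeros is at most $H_j+1/p_j+4^j+1\le2^{j+1}H_j$. The expected number of zeros through stage $j$ is then at most $2^{j+2}H_j$.

At the end of stage $j$, the average of $f$ thus has expectation at most $2^{3-j}$. This is summable, so $S_n/n\to-1/2$ almost surely along the ends of stages.

**Part (b).** On $\{0,1,\dots\}$, let $P$ move from $x$ to $x+1$ with probability $1/3$ and to $\max\{x-1,0\}$ with probability $2/3$. It is irreducible, aperiodic and reversible, with $\pi(\{x\})=2^{-x-1}$. The function $V(x)=2^{x/2}$ satisfies $PV=\frac{2\sqrt2}{3}V$ away from $0$. Geometric drift towards a single state implies $\delta_r\le AV\rho^r$ [14, Theorem 15.0.1], so $P$ is geometrically ergodic.

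Take $f=1_{\{0\}}$, $x_0=Z_0=0$ and an integer $s\ge2/\varepsilon^2$. We steer the walk by choosing the better of two steps, a device studied in [9]. In round $j$, both threads read the current value $Z_{j-1}$. The thread with the larger output pauses, with ties broken arbitrarily. The other runs alone until it has written $sj$ zeros in this round, and pauses before its next read. The first thread then writes its output, which we call $Z_j$.

Every round ends almost surely and contains one collision. If step $n$ lies in round $J$, then $n\ge s(J-1)^2/2$. Therefore
$$C_n\le J\le1+\sqrt{2n/s}\le1+\varepsilon\sqrt n.$$

The sequence $Z_j$ is a reflected walk that moves up with probability $1-(2/3)^2=5/9$, so $Z_j/j\to1/9$ almost surely. Let $n_J$ be the number of steps in the first $J$ rounds. Telescoping along each thread's steps within a round gives
$$\sum_{t\le n_J}(y_t-u_t)=Z_J-\sum_{j<J}Z_j=-\frac{J^2}{18}+o(J^2).$$
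On the other hand, $|y_t-u_t|\le1$ and
$$\mathbb E[y_t-u_t\mid\mathcal F_{t-1}]=-\tfrac13+\tfrac23\,1_{\{u_t=0\}}.$$
Among the first $n_J$ steps, $sJ^2/2+O(J)$ have input $0$. By the martingale strong law, the same sum equals $-n_J/3+sJ^2/3+o(n_J)$.

Comparing the two expressions gives $n_J\sim(s+1/6)J^2$. The number of zeros written is $sJ(J+1)/2$. Along the ends of rounds, the average of $f$ therefore tends almost surely to
$$\frac{3s}{6s+1}<\frac12=\pi(f).$$

**Part (c).** Let $x^-$ and $x^+$ minimize and maximize $h$. Each cycle begins with both threads reading. Thread 1 runs alone until its unwritten output is $x^-$, and then continues for $N$ further returns to $x^-$, where $N$ is an independent Poisson variable of mean $z\ge0$. Thread 2 then runs alone until its unwritten output is $x^+$. The cycle ends with thread 1 writing and then thread 2 writing.

Each cycle contains one collision. After the first, the cycles are independent and identically distributed. Their mean length is $L+z/\pi(\{x^-\})$ for some finite $L$ independent of $z$. For any $\kappa\le1/L$, choose $z$ to make this mean $1/\kappa$. The renewal strong law gives $C_n/n\to\kappa$.

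Each completed cycle leaves one unread output, equal to $x^-$, and every collision after the first has input $x^+$. Thus $\Delta_n(h)=C_n\operatorname{osc}(h)+O(1)$. Applying (10) with $g=f-\pi(f)+h$ gives $S_n/n\to\kappa\operatorname{osc}(h)$ almost surely. ∎
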